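# ACTIVE SETS OF BOUNDED SIZE IN FLEXIBILITY ANALYSIS: EXACT ERROR FOR QUASI-CONVEX FLOWSHEETS, AND OPTIMALITY AT BOUNDED DEGREE UNLESS FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract**—The feasibility test is studied for flowsheets in which each adjustable variable lies in [0, 1] and occurs in at most two units, with constraints that are quasi-convex and 1-Lipschitz in these variables. When active sets are confined to $k$ units, the worst-case error is shown to be exactly half the value of a linear program that depends only on the flowsheet graph. For linear models on any recursively enumerable class of flowsheets of bounded degree, the limit of this error is the threshold of accuracy for all polynomial-time methods, unless FPT = W[1]. Two further algorithms apply to plants given with a decomposition of bounded width, parameters included. The first finds a nearly critical point, vertex or not, in time linear in the number of units, provided the constraints are also Lipschitz in the parameters. The second is a fully polynomial approximation scheme for the flexibility index of linear models with a bounded ratio of positive to negative deviations.

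**Scope**—Grossmann and Floudas [1] replaced the search over parameter vertices by a search over sets of $n_z+1$ active constraints, where $n_z$ is the number of controls. In a large plant, however, both the vertices and the active sets can be exponential in number. This paper asks how much of a plant an active set must cover to reveal a given constraint violation, and whether a different method could do better. The answers are given in terms of the way the units are connected.

**Conclusions and Significance**—Under the assumptions in the abstract, the size of the active sets needed for a given tolerance is determined by the flowsheet graph. For planar flowsheets of bounded degree it is independent of the numbers of units, controls and parameters. Where small active sets fail on a recursively enumerable class of bounded degree, every polynomial-time method fails by the same margin, unless FPT = W[1]. The active constraint strategy, suitably truncated, is thus an optimal algorithm for linear models. At bounded width, global guarantees are obtained without the quasi-concavity assumed in [1].

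## INTRODUCTION

For a fixed design, let $z$ be the adjustable variables, $\theta$ the uncertain parameters, and $f_j(z,\theta)\le0$, $j\in J$, the specifications. Two quantities are of interest.

(1) The feasibility measure of Halemane and Grossmann [2] for a parameter box $T$ is

$$\chi=\max_{\theta\in T}\psi(\theta),\qquad \psi(\theta)=\min_z\max_{j\in J}f_j(z,\theta).\tag{1}$$

(2) The flexibility index $F$ of Swaney and Grossmann [3] is the largest $\delta$ for which operation is feasible throughout

$$T(\delta)=\{\theta:\ \theta^N-\delta\Delta\theta^-\le\theta\le\theta^N+\delta\Delta\theta^+\},\tag{2}$$

where $\theta^N$ is feasible and $\Delta\theta^\pm\ge0$.

An algorithm has *accuracy* $\varepsilon$ if it returns an interval of length at most $\varepsilon$ that contains $\chi$. It computes $F$ *within the factor* $1+\varepsilon$ if it returns $\underline F$ with $\underline F\le F\le(1+\varepsilon)\underline F$.

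After a review of earlier work, the exact error of using small active sets will be derived and shown to be optimal. Two algorithms for plants of bounded width will then be given, with lower bounds that explain their restrictions. The proofs are in the Appendices.

## REVIEW AND FLOWSHEET MODEL

Vertex methods [2, 3] require convexity assumptions and may visit exponentially many points. The strategy of [1] allows nonvertex critical points, and its subproblems are solved globally under quasi-concavity assumptions. Later work introduced parametric programming [4], spatial branch and bound [5] and affine control laws [6]. None of these methods comes with a guarantee of arbitrary accuracy in polynomial time. Two-stage robust linear feasibility is in fact coNP-hard in general (see Poss *et al.* [7]). For zonotope containment, a special case of the linear index, the polynomial-time factors in [8, 9] grow roughly as the square root of the dimension.

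Graph structure has been used extensively in single-level problems. Bienstock and Muñoz [10] approximate polynomial programs of bounded treewidth, with a tolerance on the constraints. Baker [11], Dvořák [12] and Romero *et al.* [13] obtain approximation schemes by cutting graphs into simple pieces. Grohe [14] gave the model for classifying tractable problems by their structure.

Two ideas used in Theorem 1 are also known. Averaging of local solutions appears in local algorithms for max–min linear programs [15]. The duality between partitions of unity and flows was developed by Bell and Nagórko [16] for Yu's Property A. The contribution here is to identify the resulting constant with the exact error in (1), and to prove that it is also the computational threshold.

A *flowsheet* is a multigraph $G=(V,E)$ whose $N$ vertices are units. Each edge $e$ is one scalar adjustable variable $z_e$, which may be a control or a state. A loop is private to its unit, and the other edges are called *links*. The *degree* of $G$ is the largest number of edges at a unit.

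Unit $v$ has a nonempty finite set $J_v$ of continuous constraints. They depend on the edges at $v$ and on any of the parameters. Write $f_v=\max_{j\in J_v}f_j$.

**Assumption A**—The vector $z$ ranges over $[0,1]^E$. For each $\theta$, every $f_j$ is quasi-convex in $z$ and satisfies $|f_j(z,\theta)-f_j(z',\theta)|\le\|z-z'\|_\infty$.

The bounds and the Lipschitz constant fix the scale on which errors are measured. An equation that is affine in $z$ may be entered as two inequalities, and $\chi$ then measures its violation too.

## ACTIVE SETS OF BOUNDED SIZE

Let $\mathcal S_k$ be the family of nonempty sets of at most $k$ units. Define

$$\psi_S(\theta)=\min_z\max_{v\in S}f_v(z,\theta),\qquad \chi^{(k)}=\max_{S\in\mathcal S_k}\ \max_{\theta\in T}\psi_S(\theta).\tag{3}$$

Only connected sets need be examined. If the degree is at most $D$, then $S$ involves at most $Dk$ variables. By Helly's theorem, $\psi_S(\theta)$ is therefore determined by at most $Dk+1$ constraints. This number takes the place of $n_z+1$ in [1].

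*Example 1*

Consider a recycle loop of $N\ge3$ units, with $N>k$ and

$$f_v=\tfrac12\,(z_v-z_{v+1}+1/k),\qquad z_{N+1}=z_1.$$

The average of the $f_v$ is always $1/(2k)$, and a constant $z$ shows that $\chi=1/(2k)$. Any $k$ consecutive units can be satisfied by the values $0,1/k,\dots,1$, and $\chi^{(k)}=0$. The violation is missed because a short arc can pass it on to the rest of the loop.

To measure this effect in general, let $\partial S$ be the set of links with exactly one end in $S$. Define the *fractional tearing number*

$$\begin{aligned}\tau_k(G)=\min\ &\tau\\ \text{s.t. }&\sum_{S\ni v}x_S=1&&v\in V\\ &\sum_{S:\,e\in\partial S}x_S\le2\tau&&\text{for each link }e\\ &\tau\ge0,\quad x_S\ge0&&S\in\mathcal S_k.\end{aligned}\tag{4}$$

The weights $x_S$ cover the plant with small overlapping subnetworks, while tearing each link as little as possible. Taking singletons shows that $\tau_k\le1$.

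**Theorem 1.** *Let $G$ be any flowsheet and $k\ge1$.*

*(a) Every model on $G$ that satisfies Assumption A has*

$$\chi^{(k)}\le\chi\le\chi^{(k)}+\tfrac12\tau_k(G).\tag{5}$$

*(b) There is such a model with $\chi^{(k)}=0$ and $\chi=\tau_k(G)/2$. It has no parameters and one rational linear constraint $f_v^0$ per unit, with $f^0_v\le1$ on $[0,1]^E$.*

Part (a) needs no convexity, concavity or sparsity in $\theta$. For the loop of Example 1, giving weight $1/k$ to every arc of $k$ units yields $\tau_k\le1/k$. The example and (5) show that equality holds.

## OPTIMALITY FOR LINEAR CONSTRAINT FUNCTIONS

Let $f_j=a_j^Tz+b_j^T\theta+c_j$, with rational data of total length $L$. Assumption A then means that $z\in[0,1]^E$ and $\|a_j\|_1\le1$. By linear programming duality,

$$\begin{aligned}\psi_S(\theta)=\max\ &\sum_j\lambda_j(b_j^T\theta+c_j)-\sum_e\nu_e^+\\ \text{s.t. }&\sum_j\lambda_j=1,\quad \sum_j\lambda_ja_j+\nu^+-\nu^-=0,\quad \lambda,\nu^\pm\ge0,\end{aligned}\tag{6}$$

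where $j$ and $e$ run over the constraints and variables of $S$. The *truncated active set strategy* is as follows.

1. For each connected $S\in\mathcal S_k$, list the basic feasible solutions of (6). They do not depend on $\theta$, and each has at most $Dk+1$ nonzero entries.
2. For each one, maximize the objective of (6) over $T$ by inspecting the signs of the coefficients of $\theta$.
3. Report the largest value, which is $\chi^{(k)}$.

This takes time $L^{O(Dk)}$. The same list gives $F^{(k)}$, the least flexibility index of a subnetwork in $\mathcal S_k$.

For a class $\mathcal G$ of flowsheets, put

$$\tau(\mathcal G)=\lim_{k\to\infty}\ \sup_{G\in\mathcal G}\tau_k(G).\tag{7}$$

The limit exists because $\tau_k$ is nonincreasing in $k$. The hypothesis FPT ≠ W[1] says that the existence of an $r$-clique in an $n$-vertex graph cannot be decided in time $h(r)n^{O(1)}$ for any computable $h$. Gap-ETH is the gap exponential time hypothesis, in the form used in [18].

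**Theorem 2.** *Let $\mathcal G$ have bounded degree. Consider all linear models on graphs in $\mathcal G$ that satisfy Assumption A, with any number of constraints and parameters. Let $\varepsilon\ge0$ be rational.*

*(a) If $\varepsilon>\tau(\mathcal G)/2$, the truncated strategy with a suitable fixed $k$ has accuracy $\varepsilon$ and runs in polynomial time.*

*(b) Suppose that $\mathcal G$ is recursively enumerable and FPT ≠ W[1]. If $\varepsilon<\tau(\mathcal G)/2$, no polynomial-time algorithm has accuracy $\varepsilon$.*

*(c) Under the hypotheses of (b), fix $0<\beta\le1/2$ and restrict the models to those with nominal margin $\psi(\theta^N)\le-\beta$. One-sided deviations are allowed. Then $F$ can be computed in polynomial time within every fixed factor greater than one if and only if $\tau(\mathcal G)=0$.*

*(d) Under Gap-ETH there are absolute constants $c>0$ and $k_0$ with the following property. For every fixed flowsheet $G$ and every $k\ge k_0$, no algorithm with running time $O(L^{ck})$ has accuracy smaller than $\tau_k(G)/2$ on all such linear models on $G$.*

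Parts (a) and (b) locate the threshold exactly. Part (d) shows that, at bounded degree, the exponent of the enumeration is also correct up to a constant factor, for each flowsheet separately.

## SPECIAL CASES OF FLOWSHEETS

Loops and parallel edges do not affect $\tau_k$, so the terms in this section refer to the underlying simple graphs. A class is *hyperfinite* if, for each $\varepsilon>0$, every member can be split into components of uniformly bounded size by deleting at most a fraction $\varepsilon$ of its edges.

**Corollary.** *Let $\mathcal G$ have bounded degree and be closed under taking subgraphs.*

*(a) Suppose that its $n$-vertex members have balanced separators of size $O(n^\alpha)$ for some $\alpha<1$. Then there is a constant $b$ such that $\tau_k(G)/2\le\varepsilon$ for all $G\in\mathcal G$ and $k\ge b^{1/\varepsilon}$.*

*(b) $\tau(\mathcal G)=0$ if and only if $\mathcal G$ is hyperfinite.*

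*(c) If $\mathcal G$ consists of all flowsheets of degree at most $D$, with $D\ge2$ even, then $\tau(\mathcal G)/2=\frac12-\frac1D$.*

Part (a) covers planar flowsheets of bounded degree and subgraphs of three-dimensional grids. By part (c) and Theorem 2, the threshold for arbitrary linear plants with four adjustable variables per unit is exactly $1/4$, unless FPT = W[1].

## NONLINEAR CONSTRAINT FUNCTIONS AT BOUNDED WIDTH

By Theorem 2(d), even a single recycle loop needs time $L^{\Omega(1/\varepsilon)}$ under Gap-ETH when the parameters are shared freely. A polynomial dependence on $1/\varepsilon$ becomes possible when the parameters also follow the structure of the plant.

A *section tree* is a rooted binary tree whose leaves are the units. Each node is identified with the *section* formed by the units below it. A variable or parameter is on the *boundary* of a section if it occurs both inside and outside it.

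The tree has *width* at most $w$ if every boundary and every unit involves at most $w$ variables and parameters in total. This is a form of carving width [19]. For example, units of bounded size in series have bounded width if boundedly many recycles and common parameters cross each position.

**Theorem 3.** *Let Assumption A hold, let $T$ be the unit cube, and let every $f_j$ be 1-Lipschitz in $(z,\theta)$ for the maximum norm. Suppose that a section tree of width $w$ is given and $0<\varepsilon\le1/2$. Then one can find $\hat\theta\in T$ and an interval of length at most $\varepsilon$ that contains both $\psi(\hat\theta)$ and $\chi$. The number of evaluations of the $f_v$ and of arithmetic operations is*

$$N\,(w/\varepsilon)^{O(w)}.$$

The method assigns a price to each link and searches over prices and parameters by dynamic programming. The main step of the proof shows that the list of prices can be chosen independently of $N$.

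Constraints that are affine in heat loads but nonlinear in flowrates, as in Example 3 of [1], are covered after scaling. Their nonvertex critical points are thus handled globally, without quasi-concavity or monotonicity.

## FLEXIBILITY INDEX AT BOUNDED WIDTH

For linear models, Assumption A can be dropped altogether. The variables may be unbounded, and balances are enforced exactly. Assume that $\Delta\theta^\pm>0$, and let

$$\kappa=\max_i\max\{\Delta\theta_i^+/\Delta\theta_i^-,\ \Delta\theta_i^-/\Delta\theta_i^+\}.$$

**Theorem 4.** *Consider any rational system of linear equations and inequalities with a feasible nominal point, positive deviations and a given section tree of width $w$. The cases $F=0$ and $F=\infty$ can be recognized in polynomial time. Otherwise, for $0<\varepsilon\le1/2$, one can compute $\underline F$ with $\underline F\le F\le(1+\varepsilon)\underline F$ in time*

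$$(\kappa Nw/\varepsilon)^{O(w)}L^{O(1)}.$$

*The algorithm also returns a vertex direction along which every scaled deviation $\delta>(1+\varepsilon)\underline F$ is infeasible.*

No condition number or nominal margin enters this bound. Each section chooses its own multiplier vector, and neighbouring choices need only agree approximately. The proof shows that these choices can be joined into one multiplier vector that satisfies the stationarity conditions exactly.

The next result explains the restrictions in Theorems 3 and 4. Here ETH is the exponential time hypothesis [20].

**Theorem 5.** *(a) Computing $F$ exactly is NP-hard for linear models with $\kappa=1$ and width 5. Under ETH, the time in Theorem 4 cannot be replaced by $h(w)(L/\varepsilon)^{o(w)}$ for any function $h$, even for $\kappa=1$.*

*(b) If quasi-convexity is omitted from Theorem 3, accuracy $\varepsilon$ cannot be reached in time polynomial in the input length and $1/\varepsilon$, unless P = NP. This holds for piecewise linear constraints and width 3.*

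## DISCUSSION

Grossmann and Floudas argued that the combinatorial difficulty of flexibility analysis lies in the active sets. Theorems 1 and 2 make this view precise for scaled linear flowsheets of bounded degree. The same number $\tau_k/2$ is the error of examining small active sets and, under Gap-ETH, a lower bound on the error of every substantially faster algorithm.

The two kinds of guarantee should be kept apart. Theorems 1 and 3 bound an absolute constraint violation, including that of any balance written as two inequalities. Theorem 4 bounds the relative error of $F$ with exact balances, but only for linear models.

The lower bounds of Theorem 2 use many constraints per unit and widely shared parameters. They do not cover models that exclude these features, and the case $\varepsilon=\tau(\mathcal G)/2$ is not decided. All bounds are for the worst case, and no computational tests are reported. It remains open whether the exponent of $N$ in Theorem 4 can be made independent of $w$ for fixed $\varepsilon$ and $\kappa$.

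## APPENDIX A

*Proofs for the error bound*

Orient the links arbitrarily. Let $\sigma_{ve}$ equal $+1$ if $v$ is the head of link $e$, $-1$ if it is the tail, and zero otherwise.

**Proof of Theorem 1:** (a) The first inequality is immediate. Fix $\theta$, and let $x$ be optimal in (4), with value $\tau$. For each $S\in\mathcal S_k$, let $z^S$ attain $\psi_S(\theta)$. Put

$$y^v=\sum_{S\ni v}x_Sz^S.$$

This is a convex combination of points at which $f_v\le\chi^{(k)}$. Quasi-convexity gives $f_v(y^v,\theta)\le\chi^{(k)}$.

Let the link $e$ join $v$ and $v'$. By the equations in (4), the sets containing $v$ but not $v'$ have the same total weight as those containing $v'$ but not $v$. Each of these two totals is therefore at most $\tau$. The sets containing both units cancel in $y^v_e-y^{v'}_e$, which is thus a difference of two numbers in $[0,\tau]$.

Set $z_e=(y_e^v+y_e^{v'})/2$ on each link, and $z_e=y_e^v$ on each loop at $v$. On the edges at $v$, the vectors $z$ and $y^v$ differ by at most $\tau/2$. Hence $f_v(z,\theta)\le\chi^{(k)}+\tau/2$ for every $v$.

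(b) If $\tau=0$, take $f^0_v=0$. Otherwise, the dual of (4) provides rational demands $d_v$ and link capacities $r_e\ge0$ with

$$\sum_vd_v=\tau,\qquad 2\sum_er_e\le1,\qquad \sum_{v\in S}d_v\le\sum_{e\in\partial S}r_e\quad(S\in\mathcal S_k).\tag{A1}$$

Let $R_v$ be the total capacity of the links at $v$. Then $\sum_vR_v\le1$ and $d_v\le R_v$. Put $f_v^0=0$ if $R_v=0$, and otherwise

$$f_v^0(z)=\frac1{R_v}\Big[\frac{d_v}2-\sum_e\sigma_{ve}\,r_e\big(z_e-\tfrac12\big)\Big].$$

These functions are 1-Lipschitz and at most 1. The link terms cancel in $\sum_vR_vf_v^0(z)$, and units with $R_v=0$ have $d_v\le0$. So this sum is at least $\tau/2$ for every $z$, and $\chi\ge\tau/2$.

Now fix $S\in\mathcal S_k$, and regard $r_e(z_e-\frac12)$ as a flow with capacity $r_e/2$ in either direction. Give the units outside $S$ unlimited supply. By Gale's theorem [21], a flow with net inflow at least $d_v/2$ at every $v\in S$ exists if no subset of $S$ has more demand than the capacity of its boundary. This is ensured by (A1), so $\psi_S\le0$.

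Thus $\chi^{(k)}\le0$ and $\chi\ge\tau/2$. Part (a) forces equality in both. ∎

**Proof of the Corollary:** Suppose that a random partition into parts of size at most $k$ cuts each link with probability at most $p$. Taking $x_S$ to be the probability that $S$ is a part gives $\tau_k\le p$.

(a) Under these hypotheses, Lemma 4 of [12] provides a constant $b$ and a random vertex set $X$ with two properties. Each vertex lies in $X$ with probability at most $\varepsilon$, and each component of $G-X$ has at most $b^{1/\varepsilon}$ vertices. Use these components and the singletons of $X$ as parts. Then $p\le2\varepsilon$.

(b) Let the class be hyperfinite. By Theorem 1.6 of [13], a random set $X$ as in (a) exists for every $\varepsilon$, with some uniform bound on the component size. Hence $\tau(\mathcal G)=0$.

Conversely, draw sets independently with probabilities proportional to an optimal $x$. Assign each unit to the first set that contains it. A link is cut only if the first set meeting it contains just one of its ends. This has probability at most $2\tau_k$. Some outcome therefore cuts at most a fraction $2\tau_k$ of the edges.

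(c) Take a $D$-regular graph of girth greater than $k$. Every $S\in\mathcal S_k$ induces a forest, so $|\partial S|\ge(D-2)|S|$. Summing the inequalities in (4) gives $\tau_kDN\ge(D-2)N$.

For the upper bound, Petersen's 2-factor theorem splits the edges of any graph of degree at most $D$ into $D/2$ subgraphs of degree at most 2. Keep one of them, chosen uniformly. Cut its paths and cycles into pieces of size at most $k$, using a random shift, so that each kept edge is cut with probability at most $2/k$. This gives $\tau_k\le1-2/D+2/k$. ∎

## APPENDIX B

*Proof of optimality*

Let $\omega(H)$ be the largest size of a clique in a graph $H$ with $n$ vertices. Two published results are used.

**Fact 1** (Lin [17]). Unless FPT = W[1], there is no constant $C\ge1$ and computable $h$ for which $\omega(H)\ge Cr$ can be distinguished from $\omega(H)<r$ in time $h(r)n^{O(1)}$.

**Fact 2** (Chalermsook *et al.* [18]). Under Gap-ETH there are constants $c_0,r_0>0$ such that, for all integers $q\ge r\ge r_0$, no algorithm distinguishes $\omega(H)\ge q$ from $\omega(H)<r$ in time $O_{q,r}(n^{c_0r})$.

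**Lemma 1.** *For $r\ge1$, a flowsheet of degree at most $D$ can be coloured with $q=17D^4r$ colours so that every connected set of $2r$ units receives at least $r$ colours.*

**Proof:** Put $C=17D^4$, and colour the units independently and uniformly. A given set of $2r$ units receives at most $r$ colours with probability at most

$$p=\binom qr(r/q)^{2r}\le(\mathrm e/C)^r.$$

A connected set of $2r$ units can be traced by a walk of $4r-2$ steps from any of its members. So each such set meets at most $2rD^{4r}$ such sets, including itself. Since

$$\mathrm e\,p\cdot2rD^{4r}\le2\mathrm e\,r\,(\mathrm e/17)^r\le(6\mathrm e/17)^r<1,$$

the symmetric Lovász local lemma gives the colouring. ∎

**Lemma 2.** *Let $G$ be coloured with $q$ colours so that every connected set of more than $k$ units receives at least $r$ colours. From a graph $H$ one can construct a linear model on $G$ that satisfies Assumption A, has $\psi(\theta^N)\le-1/2$, and has the following properties:*

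*(i) if $\omega(H)\ge q$, then $\chi=\tau_k(G)/2$ and $F=1-\tau_k(G)/2$;*

*(ii) if $\omega(H)<r$, then $\chi\le0$ and $F\ge1$.*

*The model has length $O(n^2)$, with a constant computable from $G$, $k$ and $q$.*

**Proof:** Introduce a parameter $\theta_{ia}$ for each colour $i$ and each vertex $a$ of $H$. Take $\theta^N=0$, $\Delta\theta^-=0$, all entries of $\Delta\theta^+$ equal to 1, and $T=T(1)$. Define

$$\ell_{ia}(\theta)=1-\theta_{ia}+\sum_{i'\ne i}\ \sum_{a'\not\sim a}\theta_{i'a'},$$

where $a'\not\sim a$ means that $a'$ equals $a$ or is not adjacent to it. A unit $v$ of colour $i$ receives the $n$ constraints

$$f^0_v(z)-\ell_{ia}(\theta)\le0,\qquad a\in V(H),\tag{B1}$$

with $f_v^0$ from Theorem 1(b).

On $T(\delta)$ every $\ell_{ia}$ is at least $1-\delta$. Therefore

$$\psi(\theta)\le\tau_k/2-(1-\delta)\qquad\text{for }\theta\in T(\delta).\tag{B2}$$

In particular, $\psi(0)\le-1/2$.

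(i) Let $a_1,\dots,a_q$ be a clique. Set $\theta_{ia_i}=\delta$ for each $i$, and set all other parameters to zero. Then $\ell_{ia_i}=1-\delta$ for every colour, so (B2) holds with equality. This gives the stated values of $\chi$ and $F$.

(ii) The function $\psi$ is convex, so it suffices to consider a vertex $\theta$ of $T$. There every $\ell_{ia}$ is a nonnegative integer. Call a unit of colour $i$ *loaded* if $\ell_{ia}=0$ for some $a$. A unit that is not loaded satisfies (B1) for every $z$, because $f_v^0\le1$.

If $\ell_{ia}=\ell_{i'a'}=0$ and $i\ne i'$, then $\theta_{i'a'}=1$, and so $a'$ must be adjacent to $a$. The loaded units therefore carry at most $\omega(H)<r$ colours. Hence each connected component of loaded units has at most $k$ members.

By Theorem 1(b), each component has a choice of its variables that makes $f_v^0\le0$ for all its units. Different components share no variable, so these choices can be combined. Thus $\psi(\theta)\le0$. ∎

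**Proof of Theorem 2:** (a) Choose $k$ with $\tau_k(G)\le2\varepsilon$ for all $G\in\mathcal G$. By (5), the interval $[\chi^{(k)},\chi^{(k)}+\varepsilon]$ contains $\chi$.

(b) Let $(H,r)$ be an instance of Fact 1 with $C=17D^4$, and put $k=2r$. Enumerate $\mathcal G$ until a graph with $\tau_k(G)>2\varepsilon$ appears. Such a graph exists because $\tau(\mathcal G)>2\varepsilon$. Find the colouring of Lemma 1 by exhaustive search. The time for these steps is a computable function of $r$ alone.

Now apply Lemma 2. An interval of length at most $\varepsilon$ around $\chi$ contains $\tau_k(G)/2$ in case (i), and does not contain it in case (ii). A polynomial-time algorithm of accuracy $\varepsilon$ would therefore contradict Fact 1.

(c) Suppose that every $S\in\mathcal S_k$ is feasible throughout $T(\delta)$. By (5), $\psi\le\tau_k/2$ on $T(\delta)$. Since $\psi$ is convex and $\psi(\theta^N)\le-\beta$, it follows that $\psi\le0$ on $T(t\delta)$ for $t=\beta/(\beta+\tau_k/2)$. Hence

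$$F\le F^{(k)}\le\Big(1+\frac{\tau_k}{2\beta}\Big)F.$$

This gives the approximation scheme when $\tau(\mathcal G)=0$.

If $\tau(\mathcal G)>0$, choose a rational $\varepsilon$ with $0<\varepsilon<\tau(\mathcal G)/2$. The reduction in (b) yields $F<1-\varepsilon$ in case (i) and $F\ge1$ in case (ii). The factor $1+\varepsilon$ separates these cases, contrary to Fact 1.

(d) One may assume that $\tau_k(G)>0$, so that $N>k$. Give all units different colours, and apply Lemma 2 with $q=N$ and $r=k+1$. Fact 2 gives the claim with $c=c_0/3$ and $k_0$ sufficiently large. ∎

## APPENDIX C

*Proofs for bounded width*

**Proof of Theorem 3:** Put $h=1/\lceil5/\varepsilon\rceil$ and $R=2w/h$. Use the grid $\{0,h,\dots,1\}$ for all variables and parameters. For the links, use the price list

$$\mathcal M=\{0\}\cup\{\pm(1-h)^i:\ i=0,1,\dots,\lceil2h^{-2}\ln R\rceil\}.$$

Fix a level $u$. For a grid point $\theta$, let $C_v(\theta)$ be the set of grid values of the variables of $v$ at which $f_v\le u$. For link prices $\mu$, define

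$$\phi_v(\mu,\theta)=\min_{y\in C_v(\theta)}\sum_e\sigma_{ve}\mu_ey_e,\qquad \Phi=\sum_v\phi_v,$$

where an empty minimum is $+\infty$. Say that $u$ *succeeds at* $\theta$ if $\Phi(\mu,\theta)>0$ for some $\mu$ with entries in $\mathcal M$.

*(a) If $u$ succeeds at $\theta$, then $\psi(\theta)>u-h$.*

Suppose that a grid point $z$ had $f_v\le u$ for all $v$. Then $\Phi\le\sum_v\sum_e\sigma_{ve}\mu_ez_e=0$, a contradiction. Since every $z$ is within $h$ of the grid, the claim follows.

*(b) If $\psi(\theta)>u+2h$, then $u$ succeeds at $\theta$.*

If some $C_v$ is empty, take $\mu=0$. Otherwise, $f_v\le u$ on the convex hull of $C_v$, by quasi-convexity. As each $y^v$ ranges over this hull, the mismatch vectors with entries $\sum_v\sigma_{ve}y^v_e$, one entry per link, form a compact convex set $K$. All entries lie in $[-1,1]$.

No point of $K$ has maximum norm at most $4h$. Indeed, taking midpoints on the links would then give $\psi\le u+2h$. Separating $K$ from the cube of radius $4h$ gives $\mu$ with

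$$\|\mu\|_1=1,\qquad \Phi(\mu,\theta)=\min_{d\in K}\mu^Td>4h.$$

Also, $\Phi$ is 1-Lipschitz in $\mu$ for the norm $\|\cdot\|_1$. Modify $\mu$ in three steps, each of which changes it by at most $h$ in that norm.

1. Round every nonzero $|\mu_e|$ down to a power of $1-h$. Let $s_v$ be the largest resulting $|\mu_e|$ at $v$, or zero if $v$ has no link. Then $\sum_vs_v\le2$.
2. Set $\mu_e=0$ if $|\mu_e|<s_v/R$ at either end $v$ of $e$. The change is at most $2w/R=h$. The ends of every remaining priced link satisfy $|\ln s_v-\ln s_{v'}|\le\ln R$.
3. Divide the real line into intervals of length $h^{-1}\ln R$, with a uniformly random offset. Group the units with $s_v>0$ by the interval that contains $\ln s_v$. A priced link joins different groups with probability at most $h$. Choose an offset for which these links have total absolute price at most $h$, and set their prices to zero.

After these steps $\Phi$ is still positive, and no priced link joins two groups. A unit whose prices are all zero has $\phi_v=0$. Hence the sum of $\phi_v$ over some group is positive.

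Keep only the prices within that group, and divide them by the largest of their absolute values. By homogeneity, $\Phi$ remains positive. The nonzero absolute prices are now powers of $1-h$ that are at least $R^{-1-1/h}$. Since $(1-h)^i\le\mathrm e^{-hi}$, all prices belong to $\mathcal M$.

*(c) Maximization of $\Phi$.*

For each section, tabulate the maximum of the sum of its $\phi_v$, as a function of the prices and parameter values on its boundary. The table of a unit is found by enumeration.

Anything that occurs in both children of a section is on the boundaries of both. The boundary of the parent is contained in the union of the children's boundaries. So the parent's table is found by enumerating at most $2w$ prices and parameters. The maximum of $\Phi$, and a maximizer, are thus obtained in $N(w/\varepsilon)^{O(w)}$ operations.

*(d) Choice of the level.*

Let $u_0=\max_vf_v(0,0)$, so that $|\psi-u_0|\le1$ on $T$. Try the levels from $u_0-2$ to $u_0+2$ in steps of $h$. The lowest succeeds by (b), and the highest fails at every grid point by (a).

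Let $u$ be the largest successful level, and let it succeed at $\hat\theta$. Since $u+h$ fails, (b) gives $\psi\le u+3h$ on the grid. As $\psi$ is 1-Lipschitz,

$$u-h<\psi(\hat\theta)\le\chi\le u+4h.$$

This interval has length $5h\le\varepsilon$. ∎

**Proof of Theorem 4:** *(a) Multiplier form.* Translate the variables so that $\theta^N=0$ and $z=0$ is feasible there. Write the model as $Az+B\theta\le b$, with $b\ge0$. Put

$$Q=\{\lambda\ge0:\ A^T\lambda=0,\ b^T\lambda\le1\},\qquad\pi(\lambda)=B^T\lambda.$$

By Farkas' lemma, $\theta$ is feasible if and only if $\theta^T\pi(\lambda)\le1$ for all $\lambda\in Q$. Therefore

$$\frac1F=\gamma:=\sup_{\lambda\in Q}\sum_ig_i(\lambda),\qquad g_i=\max\{\Delta\theta_i^+\pi_i,\ -\Delta\theta_i^-\pi_i\}.\tag{C1}$$

Maximize and minimize each $\pi_i$ over $Q$. If one of them is unbounded, then $F=0$. If all vanish on $Q$, then $F=\infty$.

In the remaining case, $\pi$ vanishes on the recession cone of $Q$. Let $P$ be the intersection of $Q$ with a box of polynomial encoding length that contains all vertices of $Q$. Then $P$ is a polytope, $0\in P$ and $\pi(P)=\pi(Q)$.

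*(b) Interfaces.* For a section $t$, let $\lambda|_t$ be $\lambda$ with the entries of units outside $t$ set to zero. Let $I_t\lambda$ consist of the number $b^T\lambda|_t$ and the boundary components of $A^T\lambda|_t$ and $B^T\lambda|_t$. It has at most $w+1$ entries.

Suppose that $A^T\rho=0$ and $I_t\rho=0$. Considering interior, boundary and exterior components separately gives

$$A^T\rho|_t=0,\qquad b^T\rho|_t=0,\qquad \pi_i(\rho|_t)=\begin{cases}\pi_i(\rho)&\text{if }\theta_i\text{ occurs only inside }t,\\0&\text{otherwise.}\end{cases}\tag{C2}$$

*(c) Cells.* Put $\eta=\varepsilon/(10\kappa N)$. For each nonroot section $t$, compute a 2-approximate barycentric spanner of $I_tP$ within its linear span. By [22], this takes polynomially many linear programs. It consists of points $p^1,\dots,p^r\in P$, with $r\le w+1$ and linearly independent images, such that

$$I_t\lambda=\sum_l\alpha_l(\lambda)\,I_tp^l,\qquad|\alpha_l(\lambda)|\le2\qquad(\lambda\in P).$$

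Cover $[-2,2]^r$ by closed cubes of side $\eta/(w+1)$. A *cell* of $t$ is the set of $\lambda\in P$ whose coefficients lie in one cube. There are $(w/\eta)^{O(w)}$ cells, and each is a polytope.

If $\lambda$ and $\lambda'$ lie in a common cell, then

$$I_t(\lambda+\eta c)=I_t(\lambda'+\eta c')\qquad\text{for some }c,c'\in P.\tag{C3}$$

To see this, let $\xi=\alpha(\lambda')-\alpha(\lambda)$. Take $c=\eta^{-1}\sum_l\max(\xi_l,0)p^l$ and $c'=\eta^{-1}\sum_l\max(-\xi_l,0)p^l$. Both belong to $P$, because $\|\xi\|_1\le\eta$ and $0\in P$.

*(d) The algorithm.* Discard parameters that occur nowhere. Let $t(i)$ be the smallest section that contains all occurrences of $\theta_i$. At most $w$ parameters are assigned to any one section. Compute

$$\bar\gamma=\max\sum_ig_i\big(\lambda^{t(i)}\big)\tag{C4}$$

over families of vectors $\lambda^t\in P$, one for each section. The only restriction is that, for each nonroot $t$ with parent $t'$, the vectors $\lambda^t$ and $\lambda^{t'}$ lie in a common cell of $t$.

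Once a cell is selected for each nonroot section, (C4) separates into one problem per section. Each of these involves at most three cells, and is solved by at most $2^w$ linear programs, one for each choice of terms in the $g_i$. The best cells are then found by dynamic programming on the tree, within the stated time.

Taking all $\lambda^t$ equal shows that $\bar\gamma\ge\gamma$. So $\underline F=1/\bar\gamma$ satisfies $\underline F\le F$.

*(e) Joining the multipliers.* Take an optimal family in (C4). In what follows, $t$ runs over the $2N-2$ nonroot sections. By (C3), there are $c^t_{\rm in},c^t_{\rm out}\in P$ such that

$$\rho^t=\lambda^t+\eta c^t_{\rm in}-\lambda^{t'}-\eta c^t_{\rm out}$$

satisfies $I_t\rho^t=0$. Clearly $A^T\rho^t=0$ as well. Define

$$\Lambda=\lambda^{\rm root}+\eta\sum_tc^t_{\rm out}+\sum_t\rho^t|_t.$$

By (C2), $A^T\Lambda=0$ and $b^T\Lambda\le1+2N\eta$.

For any section $s$, telescoping along the path from the root gives

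$$\Lambda^s:=\lambda^{\rm root}+\eta\sum_tc^t_{\rm out}+\sum_{t\supseteq s}\rho^t=\lambda^s+\eta\sum_{t\supseteq s}c^t_{\rm in}+\eta\sum_{t\not\supseteq s}c^t_{\rm out}\ \ge0.\tag{C5}$$

On the rows of unit $v$, the vector $\Lambda$ agrees with $\Lambda^{\{v\}}$. Hence $\Lambda\ge0$, and $\Lambda/(1+2N\eta)\in Q$. By (C2) again, $\pi_i(\Lambda)=\pi_i(\Lambda^{t(i)})$.

Let $\hat\theta$ be a vertex of $T(1)$ with $\hat\theta_i\pi_i(\lambda^{t(i)})=g_i(\lambda^{t(i)})$ for every $i$. For each $c\in P$,

$$\sum_i|\hat\theta_i\pi_i(c)|\le\kappa\sum_ig_i(c)\le\kappa\bar\gamma.$$

There are fewer than $4N$ vectors $c^t_{\rm in},c^t_{\rm out}$. So (C5) gives

$$\frac{\hat\theta^T\pi(\Lambda)}{1+2N\eta}\ \ge\ \frac{1-4N\eta\kappa}{1+2N\eta}\,\bar\gamma\ \ge\ \frac{1-2\varepsilon/5}{1+\varepsilon/5}\,\bar\gamma\ \ge\ \frac{\bar\gamma}{1+\varepsilon}.$$

Thus $\delta\hat\theta$ is infeasible whenever $\delta>(1+\varepsilon)\underline F$. In particular, $F\le(1+\varepsilon)\underline F$. ∎

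**Proof of Theorem 5:** (a) Let $a_1,\dots,a_n\in\mathbb Z^r$ have entries of absolute value at most $M$, where $M\ge1$. Connect $n$ units in series, with unit $i$ given by

$$y^i=y^{i-1}\in\mathbb R^r,\qquad s_i\ge s_{i-1}+|\theta_i-a_i^Ty^i|.$$

Add $s_0=0$, $s_n\le n$ and $|\theta_1|\le2$, and take $T(\delta)=[-\delta,\delta]^n$. This is a linear model of width at most $2r+3$.

Let $X=\{x\in[-1,1]^n:\sum_ix_ia_i=0\}$. By duality,

$$\min_y\sum_i|\theta_i-a_i^Ty|=\max_{x\in X}\theta^Tx.$$

Hence $F=\min\{2,\ n/\max_X\|x\|_1\}$. If $X$ contains a vector of signs, then $F=1$.

Otherwise, take any $x\in X$ and let $\bar x\in\{\pm1\}^n$ be a nearest vector of signs. Then

$$1\le\Big\|\sum_i(\bar x_i-x_i)a_i\Big\|_\infty\le M\,(n-\|x\|_1),$$

so $F\ge1+1/(nM)$. The factor $1+\varepsilon$ with $\varepsilon=1/(2nM)$ separates the two cases. For $r=1$ this decides the partition problem, which proves NP-hardness.

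Under ETH, not-all-equal 3-SAT with $n$ variables and clauses in total cannot be solved in time $O(2^{\delta n})$ for some $\delta>0$. This follows from sparsification [20] and the standard linear-size reduction from 3-SAT.

Write each clause as an equation $\pm x_a\pm x_b\pm x_c+x_d=0$ in signs, with a new unknown $x_d$. Divide the equations into $r$ groups of size at most $\lceil n/r\rceil$. Add those in each group with weights $1,5,25,\dots$. Since every left side lies in $[-4,4]$, the solutions in signs are unchanged. Moreover, $M\le5^{\lceil n/r\rceil}$.

For a large enough fixed $r$, the running time $h(w)(L/\varepsilon)^{o(w)}$ would then be $O(2^{\delta n})$, a contradiction.

(b) Take a formula in conjunctive normal form with $N$ variables and $m$ clauses, none of which contains a variable together with its negation. Let $U_{ij}$ be $[0,\frac12]$ if clause $j$ contains variable $i$, $[\frac12,1]$ if it contains its negation, and $[0,1]$ otherwise. Let $f_i(z_{i-1},z_i,\theta_i)$ be the distance in the maximum norm to the set

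$$\{(j/m,\ j/m,\ t):\ 1\le j\le m,\ t\in U_{ij}\}.$$

These functions are piecewise linear and 1-Lipschitz, and the model has width 3.

If the formula is unsatisfiable, rounding any $\theta$ gives an assignment that falsifies some clause $j$. Setting every $z_i=j/m$ then makes all $f_i$ zero. So $\chi=0$.

Now let $\theta\in\{0,1\}^N$ satisfy the formula, and suppose that all $f_i<1/(2m)$. Neighbouring units share a variable, so their nearest points have the same index $j$. All units therefore have the same $j$. A true literal of clause $j$ gives a unit with $f_i\ge1/2$, a contradiction. Hence $\chi\ge1/(2m)$, and accuracy $1/(3m)$ decides satisfiability. ∎
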